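\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Fair Bus Stops on a Line:\\ An Approximation Guarantee and Two Impossibility Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bus stop model of Bullinger, Elkind, and Latifian, in which stops are placed on a line and riding costs $\alpha$ times as much as walking. They showed how to achieve justified representation (JR) for $\alpha=0$ and the $2$-approximate core for all $\alpha\in[0,1)$. They asked whether JR solutions always exist for $\alpha>0$ and whether the core is always non-empty.
First, we extend their JR theorem to all $\alpha\in[0,1)$: in polynomial time, one can achieve JR up to a factor of $\frac{1+3\alpha}{1+\alpha+2\alpha^2}\le\frac97$ in the agents' costs. The best previous bound independent of $\alpha$ was $1+\sqrt2$, proved for general metric spaces.
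Second, we answer both questions negatively. For every $\alpha\in(\frac13,1)$, some instance has no feasible JR solution. For every $\alpha\in[0,1)$, the core can be empty, even if the required coalition size is multiplied by any factor below $\frac43$.
\end{abstract}

\section{Introduction}

A bus line is useful to a resident only if it stops near both ends of their journey. When the number of stops is limited, a placement that minimizes total travel time can leave a sizable group of residents poorly served. It is therefore natural to ask that every group be served in proportion to its size.

\citet{BEL25} formalize this requirement for a single road. With $n$ agents and a budget of $b$ stops, each agent controls a share of $b/n$. A placement is in the \emph{core} if no group can spend its shares on stops that all of its members strictly prefer. It provides \emph{justified representation} (JR) if no group can do so with two stops. Their main result is an algorithm that provides JR when the ratio $\alpha$ of riding cost to walking cost is zero. For every $\alpha\in[0,1)$, its output also lies in the $2$-core, where deviating groups must be twice as large.

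This leaves two basic questions, both posed in their paper. Can JR always be achieved when riding takes time? And is the core always non-empty? We show that the answer to both is no, and that one can nevertheless get close to JR.

\subsection{Our Contribution}

Our starting point is that the cost of an agent who rides splits into a constant, a boarding term, and an alighting term. The last two are asymmetric distances to the set of stops.

In Section~\ref{sec:pos}, we use this to analyze the algorithm of \citet{BEL25}, with a modified quota, for every $\alpha\in[0,1)$. For any pair of stops, every group of more than $2n/(b+1)$ agents has a member whose cost improves by a factor of at most
\[
\gamma(\alpha):=\frac{1+3\alpha}{1+\alpha+2\alpha^2}\le\frac97 .
\]
Since $\gamma(0)=1$, this contains their JR guarantee as a special case. The output also lies in the $\beta$-core for every $\beta>2b/(b+1)$.

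In Section~\ref{sec:neg}, we prove lower bounds that apply to all algorithms. For every $\alpha\in(\frac13,1)$, we give an instance with $33$ agents and a budget of $11$ in which no feasible solution provides JR. For every $\alpha\in[0,1)$ and $\beta\in[1,\frac43)$, we give an instance whose $\beta$-core is empty. The earlier lower bounds on the line concerned particular ways of selecting stops.

We do not settle whether exact JR can always be achieved for $0<\alpha\le\frac13$. Also, our upper bound for the core still tends to $2$ as $b$ grows.

\subsection{Related Work}

JR and the core for committees go back to \citet{ABC+17}. \citet{BGP26} recently proved that the core of an approval-based committee election is never empty, so the bus stop model behaves differently. \citet{JMW20} study approximate cores for general monotone preferences.

Apart from \citet{BEL25}, the closest work is that of \citet{AGGV26}, who place stops in general metric spaces. They introduce the cost relaxation of JR that we use, achieve a factor of $1+\sqrt2$ for arbitrary metric riding costs, and prove a lower bound of $(1+\sqrt3)/2$ in general metrics. As $\frac97<(1+\sqrt3)/2$, our guarantee on the line is better than what is possible in their setting. For the core on the line, they match the factor of $2$. \citet{BEK26} consider welfare objectives when the planner upgrades edges instead of building stops.

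Some of our techniques have earlier sources. Placing stops at quantiles of the terminals, and the counting argument for the approximate core, are due to \citet{BEL25}; see \citet{PS22} for a related committee rule. Both of our lower bounds combine copies of a small unstable configuration with a budget that cannot serve them all. This scheme is familiar from public goods and clustering \citep{FMS18,CFLM19}. The new ingredients are the configurations themselves and, for the core, a nested arrangement in which all copies share one stop.

\section{Model}\label{sec:model}

Fix $\alpha\in[0,1)$. An instance of the \emph{$\alpha$-bus stop problem} ($\alpha$-BSP) consists of a set $N$ of $n\ge1$ agents, a finite set $V\subseteq\mathbb Q$ of potential stops, and an integer budget $b\ge1$. Agent $i$ has \emph{terminals} $\ell_i<r_i$, both in $V$. A \emph{solution} is a set $S\subseteq V$; it is \emph{feasible} if $|S|\le b$. The cost of agent $i$ is
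\[
c_i(S)=\min\Big\{r_i-\ell_i,\ \min_{x,y\in S}\big(|\ell_i-x|+\alpha|x-y|+|r_i-y|\big)\Big\}.
\]
A minimum over the empty set is $\infty$.

\begin{definition}
Let $\beta,\gamma\ge1$ and let $S$ be a feasible solution.
\begin{itemize}
\item $S$ is in the \emph{$\beta$-core} if there are no $T\subseteq V$ and non-empty $M\subseteq N$ with $\beta|T|\le|M|\frac bn$ and $c_i(T)<c_i(S)$ for all $i\in M$. The \emph{core} is the $1$-core.
\item $S$ provides \emph{$\beta$-JR} if there are no such $T$ and $M$ with $|T|=2$. We write \emph{JR} for $1$-JR.
\item $S$ provides \emph{JR up to a cost factor of $\gamma$} if, for every pair $T\subseteq V$ and every $M\subseteq N$ with $|M|\ge\frac{2n}b$, some $i\in M$ has $c_i(S)\le\gamma\,c_i(T)$.
\end{itemize}
\end{definition}

All of our proofs use the following description of the costs. Let
\[
\kappa:=\frac{1+\alpha}{1-\alpha}\ge1,\qquad \varphi(t):=\max\{t,-\kappa t\}.
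\]
The function $\varphi$ is subadditive, satisfies $\varphi(t)\ge|t|$, and increases as $t$ moves away from $0$ in either direction. Define
\[
L_i(S):=\min_{x\in S}\varphi(x-\ell_i),\qquad R_i(S):=\min_{y\in S}\varphi(r_i-y).
\]
We call $L_i(S)+R_i(S)$ the \emph{overhead} of agent $i$.

\begin{lemma}\label{lem:cost}
For every agent $i$ and solution $S$,
\[
c_i(S)=\alpha(r_i-\ell_i)+(1-\alpha)\min\{r_i-\ell_i,\ L_i(S)+R_i(S)\}.
\]
\end{lemma}

\begin{proof}
We have $(1-\alpha)\varphi(t)=|t|-\alpha t$. Hence, for $x\le y$,
\[
|\ell_i-x|+\alpha(y-x)+|r_i-y|=\alpha(r_i-\ell_i)+(1-\alpha)\big(\varphi(x-\ell_i)+\varphi(r_i-y)\big).
\]
For $x\ge y$, both the cost of the route via $x$ and $y$ and the sum $\varphi(x-\ell_i)+\varphi(r_i-y)$ are at least $(x-\ell_i)+(r_i-y)\ge r_i-\ell_i$. Such pairs therefore affect neither side of the claimed identity.
\end{proof}

\section{Fairness Guarantees}\label{sec:pos}

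The \emph{quantile algorithm} sorts the terminals, with multiplicities, as $z_1\le\dots\le z_{2n}$. It sets $q=\lfloor 2n/(b+1)\rfloor+1$ and returns
\[
S=\{z_{kq}: 1\le k\le\lfloor 2n/q\rfloor\}.
\]
It runs in polynomial time and does not depend on $\alpha$. Its output is feasible because $2n/q<b+1$.

\begin{theorem}\label{thm:pos}
Let $\alpha\in[0,1)$, and let $S$ be the output of the quantile algorithm on an instance of $\alpha$-BSP.
\begin{enumerate}
\item For every pair $T\subseteq V$ and every $M\subseteq N$ with $|M|>\frac{2n}{b+1}$, some $i\in M$ has $c_i(S)\le\gamma(\alpha)\,c_i(T)$. In particular, $S$ provides JR up to a cost factor of $\gamma(\alpha)\le\frac97$.
\item $S$ is in the $\beta$-core for every $\beta>\frac{2b}{b+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the connected components of $\mathbb R\setminus S$ \emph{gaps}. Each gap contains at most $q-1\le\frac{2n}{b+1}$ terminals. If $\varphi(x-\ell_i)<L_i(S)$, then no stop of $S$ lies weakly between $x$ and $\ell_i$, so these two points lie in the same gap. The analogous statement holds for right terminals.

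We begin with the second claim. By Lemma~\ref{lem:cost}, an agent who strictly prefers a set $T$ to $S$ has $L_i(T)<L_i(S)$ or $R_i(T)<R_i(S)$. This agent thus has a terminal in a gap that meets $T$. There are at most $|T|\frac{2n}{b+1}$ such agents, which is less than $\beta|T|\frac nb$ for non-empty $T$.

For the first claim, note that
\[
\gamma(\alpha)=1+\frac{2\alpha}{1+2\alpha\kappa}\ge1,
\]
and that $\gamma(\alpha)\le\frac97$ because $9(1+\alpha+2\alpha^2)-7(1+3\alpha)=2(1-3\alpha)^2$. Let $T=\{x,y\}$ with $x<y$. We may assume that all members of $M$ strictly prefer $T$ to $S$. Under $T$, they then all ride from $x$ to $y$. For $k\in M$, define the gains
\[
A_k=L_k(S)-\varphi(x-\ell_k),\qquad B_k=R_k(S)-\varphi(r_k-y).
\]
By Lemma~\ref{lem:cost},
\begin{equation}\label{eq:gain}
0<c_k(S)-c_k(T)\le(1-\alpha)(A_k+B_k).
\end{equation}
So, for each $k\in M$, either $\ell_k$ shares a gap with $x$ or $r_k$ shares a gap with $y$. No single gap contains a terminal of every member of $M$. Consequently, $x$ and $y$ lie in two different gaps
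\[
I=(x-u,\,x+v),\qquad J=(y-v',\,y+u').
\]
Here $v+v'\le y-x$, while $u$ and $u'$ may be infinite.

The finite endpoints of $I$ and $J$ belong to $S$. Subadditivity of $\varphi$ therefore gives
\begin{equation}\label{eq:upper}
A_k\le\min\{\kappa u,v\},\qquad B_k\le\min\{\kappa u',v'\}.
\end{equation}
For terminals outside these gaps, comparing with the nearer endpoint gives
\begin{equation}\label{eq:loss}
\begin{aligned}
\ell_k\le x-u&\ \Longrightarrow\ A_k\le-u, &\qquad \ell_k\ge x+v&\ \Longrightarrow\ A_k\le-\kappa v,\\
r_k\ge y+u'&\ \Longrightarrow\ B_k\le-u', & r_k\le y-v'&\ \Longrightarrow\ B_k\le-\kappa v'.
\end{aligned}
\end{equation}

By the size of $M$, there are $i,j\in M$ with $r_i\notin J$ and $\ell_j\notin I$. Suppose that $r_i\le y-v'$. Then \eqref{eq:gain}--\eqref{eq:loss} yield $\kappa v'<A_i\le\min\{\kappa u,v\}$, and hence $v'<\min\{u,\kappa v\}$. This implies
\[
A_j+B_j\le-\min\{u,\kappa v\}+v'<0,
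\]
contradicting \eqref{eq:gain}. Thus $r_i\ge y+u'$ and, symmetrically, $\ell_j\le x-u$. In particular, $U:=u+u'$ is finite.

Let $G=A_i+B_j$. By \eqref{eq:gain}--\eqref{eq:loss}, we have $U<G\le\kappa U$ and $G\le v+v'\le y-x$. Under $T$, agent $i$ walks at least $u'$ and agent $j$ walks at least $u$, so $c_i(T)+c_j(T)\ge U+2\alpha G$. Together they save at most $(1-\alpha)(G-U)$. Therefore,
\[
\frac{c_i(S)+c_j(S)}{c_i(T)+c_j(T)}
\le1+\frac{(1-\alpha)(G-U)}{U+2\alpha G}
\le1+\frac{(1-\alpha)(\kappa-1)}{1+2\alpha\kappa}=\gamma(\alpha),
\]
where the second inequality holds because the middle expression increases with $G$. Hence $i$ or $j$ satisfies the claim.
\end{proof}

For rational $\alpha$, the factor $\gamma(\alpha)$ is exact for this algorithm.

\begin{example}
Let $\alpha\in(0,1)$ be rational and $b=3$. Take three agents with terminals $(-\kappa-1,\kappa)$, $(-\kappa,\kappa+1)$, and $(-\kappa-1,0)$. Then $q=2$ and $S=\{-\kappa-1,0,\kappa+1\}$. The first two agents each have cost $1+2\alpha\kappa+2\alpha$. They can afford $T=\{-\kappa,\kappa\}$, under which each has cost $1+2\alpha\kappa$. The ratio is $\gamma(\alpha)$.\hfill$\lhd$
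\end{example}

\section{Limitations of Fairness}\label{sec:neg}

We now turn to obstacles that no algorithm can avoid.

\subsection{Justified Representation}

Throughout this subsection, let $\alpha\in(\frac13,1)$, so that $\kappa>2$. We construct eleven agents such that any three stops are blocked by six of them.

Choose a rational $a$ with $\max\{2,\kappa-1\}<a<\kappa$, and let $p=a-\lfloor a\rfloor+1$. Then $p\in[1,2)$, and $a-p$ is a positive integer. Choose a rational $s>1$ so close to $1$ that $\kappa s<a+1$ and $D:=a+s<\kappa+1$. For instance, if $\alpha=\frac12$, we can take $a=2.5$, $p=1.5$, and $s=1.1$. These choices ensure that
\begin{equation}\label{eq:par}
p+1\le a<\kappa<\kappa s<a+1<D<\kappa+1,\qquad D>2p.
\end{equation}
Let
\[
Z=\{1,\ 0,\ -p,\ -p-1,\ \dots,\ -a,\ -D\}.
\]
The differences between consecutive elements of this list are $1,p,1,\dots,1,s$, with at least one $1$ between $p$ and $s$.

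The \emph{gadget} consists of the following agents, each described by a point $(z,z')\in Z^2$:
\[
\begin{array}{c|ccccccc}
\text{name}&W&P&Q&E&E'&F&F'\\\hline
(z,z')&(1,1)&(0,-p)&(-p,0)&(-a,1)&(-D,1)&(1,-a)&(1,-D)\\
\text{number}&1&1&1&1&3&1&3
\end{array}
\]
The coordinates will locate the left and right terminal, both measured away from the middle of the trip. For non-empty $X,Y\subseteq Z$, the overhead of agent $(z,z')$ under $(X,Y)$ is
\begin{equation}\label{eq:over}
\min_{x\in X}\varphi(z-x)+\min_{y\in Y}\varphi(z'-y).
\end{equation}
We refer to the two summands as \emph{left} and \emph{right}.

\begin{lemma}\label{lem:jr}
Let $X,Y\subseteq Z$ be non-empty with $|X|+|Y|\le3$. Then there is a pair $(x^*,y^*)\in Z^2$ such that at least six agents have strictly smaller overhead under $(\{x^*\},\{y^*\})$ than under $(X,Y)$.
\end{lemma}

\begin{proof}
The gadget is invariant under exchanging the coordinates, and enlarging $X$ cannot increase an overhead. So we may assume that $X=\{x_1,x_2\}$ with $x_1<x_2$, and that $Y=\{y\}$.

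If $x_2<0$, the pair $(0,y)$ improves the six agents of types $W,P,F,F'$. From now on, let $x_2\in\{0,1\}$. The left terms are then as follows.
\begin{itemize}
\item For $W,F,F'$, the minimum is attained at $x_2$.
\item For $Q,E,E'$, it is attained at $x_1$. This is clear if $x_1\ge z$. Otherwise, $\varphi(z-x_1)\le D-p<\kappa\le\varphi(z-x_2)$.
\item For $P$, the left term is $0$ if $x_2=0$, and $\min\{\kappa,-x_1\}$ if $x_2=1$.
\end{itemize}
Decreasing the coordinate of a stop by $\delta$ raises the corresponding term by at most $\delta$. Increasing it by $\delta$ raises the term by at most $\kappa\delta$. In each case below, we name six agents whose gain exceeds their loss, using \eqref{eq:par} and $\kappa>2$.

\medskip\noindent\emph{Case 1: $y>-a$ and $x_1>-D$.}
Let $y^*$ be the element two places after $y$ in the list $Z$, and let $\delta=y-y^*$. Then $2\le\delta\le\max\{1+p,1+s\}<\kappa s$. Take the pair $(-D,y^*)$. The agents $E'$ gain at least $\kappa s$ on the left and lose $\delta$ on the right. The agents $F'$ gain $\kappa\delta\ge2\kappa$ on the right and lose at most $D+1<\kappa+2<2\kappa$ on the left.

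\medskip\noindent\emph{Case 2: $y>-a$ and $x_1=-D$.}
Note that if $y\ne0$, then $y-1\in Z$ and $y-1\ge-a$.
\begin{enumerate}
\item[(a)] If $y=0$, take $(-p,-p)$. The agents $P,F,F'$ gain $\kappa p>p+1$ on the right and lose at most $p+1$ on the left. Agent $Q$ gains $D-p>p$ on the left and loses $p$ on the right.
\item[(b)] If $y\ne0$ and $x_2=0$, take $(-a,y-1)$. The agents $F,F'$ gain $\kappa$ on the right and lose $a$ on the left. The agents $Q,E$ gain $s$ on the left and lose at most $1$ on the right.
\item[(c)] If $y\ne0$ and $x_2=1$, take $(-p,y-1)$. The agents $F,F'$ gain $\kappa$ on the right and lose $p+1$ on the left. On the left, $P$ gains $\kappa-p>1$ and $Q$ gains $D-p>1$. Each of these two loses at most $1$ on the right.
\end{enumerate}

\noindent\emph{Case 3: $y\le-a$.}
\begin{enumerate}
\item[(a)] If $x_2=1$, take $(x_1,-p)$. The agents $P,Q,E,E'$ gain at least $a-p\ge1$ on the right. The left terms of $Q,E,E'$ do not change, and that of $P$ rises by at most $D-\kappa<1$.
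\item[(b)] If $x_2=0$ and $x_1>-a$, take $(x_1,0)$. The agents $W,Q,E,E'$ gain at least $a$ on the right. The left terms of $Q,E,E'$ do not change, and that of $W$ rises by $-x_1<a$.
\item[(c)] If $x_2=0$ and $x_1\le-a$, let $x^*$ be the smallest element of $Z$ above $x_1$. Then $-a\le x^*\le-p$ and $x^*-x_1\in\{1,s\}$. Take $(x^*,1)$. The agents $W,E,E'$ gain at least $a+1$ on the right. On the left, $W$ loses at most $a$, and $E,E'$ lose at most $\kappa s<a+1$. Agent $Q$ gains at least $1$ on the left and loses at most $\kappa-a<1$ on the right.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:jr}
For every $\alpha\in(\frac13,1)$, there is an instance of $\alpha$-BSP with $n=33$ and $b=11$ in which no feasible solution provides JR. Moreover, for every such $\alpha$ and every $\beta\in[1,\frac{12}{11})$, there is an instance in which no feasible solution provides $\beta$-JR.
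\end{theorem}

\begin{proof}
Let $\Omega=2\kappa(D+1)$, which is an upper bound on \eqref{eq:over}, and fix an integer $H>\Omega+2D$. We place $k$ copies of the gadget on the line. Copy $j\in\{1,\dots,k\}$ has a left block $\{(2j-1)H-x:x\in Z\}$ and a right block $\{2jH+y:y\in Z\}$. Its agent $(z,z')$ has terminals $(2j-1)H-z$ and $2jH+z'$. Let $V$ be the union of all blocks, and set $b=4k-1$. Points in different blocks are more than $\Omega$ apart.

Let $S$ be feasible. Some copy has at most three stops of $S$ in its two blocks. All trips in this copy are longer than $\Omega$. Furthermore, boarding outside its left block or alighting outside its right block contributes more than $\Omega$ to the overhead.

If $S$ misses one of the two blocks, then by Lemma~\ref{lem:cost} all eleven agents strictly prefer any pair with one stop in each block. Otherwise, their overheads are given by \eqref{eq:over}, where $X$ and $Y$ are the coordinates of the stops of $S$ in the two blocks. Lemmas~\ref{lem:cost} and~\ref{lem:jr} then yield a pair that six agents strictly prefer to $S$.

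Thus $S$ violates $\beta$-JR whenever
\[
6\ge\beta\cdot\frac{2n}b=\beta\cdot\frac{22k}{4k-1}.
\]
This holds for $\beta=1$ and $k=3$. For any $\beta<\frac{12}{11}$, it holds when $k$ is large enough.
\end{proof}

\subsection{The Core}

We return to arbitrary $\alpha\in[0,1)$. In the next construction, every trip crosses the point $0$. A large coalition can build one stop there at negligible cost per member. Each further stop then suffices to serve a separate part of the coalition.

Consider an agent $i$ with $\ell_i=-z$ and $r_i=z'$, where $z,z'>0$. Define
\[
h(z,x):=z-\varphi(z-x)=\min\{x,\ z-\kappa(x-z)\}.
\]
We always have $h(z,x)\le x$, and $h(z,x)\le0$ if $x\ge2z$. By Lemma~\ref{lem:cost}, the agent's normalized saving over walking is
\begin{equation}\label{eq:saving}
g_i(S):=\frac{r_i-\ell_i-c_i(S)}{1-\alpha}
=\max\Big\{0,\ \max_{t\in S}h(z,-t)+\max_{t\in S}h(z',t)\Big\},
\end{equation}
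where $g_i(\varnothing)=0$. Define the \emph{value} of a point $t\in\mathbb R$ as
\[
v_i(t):=\max\{0,h(z,-t)\}+\max\{0,h(z',t)\}.
\]
Then $g_i(T)\ge v_i(t)$ whenever $\{0,t\}\subseteq T$.

We use a new gadget with three agents. Fix an integer $a\ge\kappa+1$, and let their pairs $(z,z')$ be
\[
P=(a+1,\,a),\qquad Q=(a,\,a+1),\qquad W=(a+2,\,a+2).
\]
Let $\varepsilon=\frac1{2\kappa}\le\frac12$.

\begin{lemma}\label{lem:core}
For every $t\in\mathbb R$, there is a terminal $t^*$ of the gadget such that $v_i(t^*)\ge v_i(t)+\varepsilon$ for two of the three agents.
\end{lemma}

\begin{proof}
Reflection at $0$ exchanges $P$ and $Q$ and fixes $W$. So we may assume that $t\ge0$, in which case $v_i(t)=\max\{0,h(z',t)\}\le t$.

If $t\le a+1-\varepsilon$, take $t^*=a+1$. Its value is $a+1$ for both $Q$ and $W$.

If $t\ge a+1+\varepsilon$, again take $t^*=a+1$. For $P$ and $Q$, we have $h(z',t^*)\ge a-\kappa\ge1$ and $h(z',t)\le h(z',t^*)-\kappa\varepsilon$. Both therefore gain at least $\frac12$.

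If $|t-(a+1)|<\varepsilon$, take $t^*=-(a+2)$. Then $v_W(t^*)=a+2$, whereas $v_W(t)<a+\frac32$. Also, $v_P(t^*)=a+1-\kappa$, whereas $v_P(t)<a-\kappa(1-\varepsilon)=a+\frac12-\kappa$.
\end{proof}

\begin{theorem}\label{thm:core}
For every $\alpha\in[0,1)$ and every $\beta\in[1,\frac43)$, there is an instance of $\alpha$-BSP whose $\beta$-core is empty. It remains empty if any finite set of potential stops is added. For $\beta=1$, one can take $n=132$ and $b=77$.
\end{theorem}

\begin{proof}
Let $C=2(a+2)$, and fix integers $\lambda>4\kappa C$ and $m\ge k\ge1$. For $j\in\{1,\dots,m\}$, \emph{level} $j$ is a copy of the gadget with all terminals multiplied by $\lambda^j$. Thus $n=3m$. Let $V$ be any finite subset of $\mathbb Q$ that contains $0$ and all terminals, and set $b=2(m-k)+1$. The \emph{zone} of level $j$ is
\[
\{t:\ C\lambda^{j-1}<|t|\le C\lambda^j\}.
\]

Let $S$ be feasible. The zones are disjoint, so at most $m-k$ of them contain two or more stops of $S$. Choose $k$ levels whose zones contain at most one stop each.

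Consider a chosen level $j$. Let $t_j$ be the stop in its zone, or $t_j=0$ if there is none. For an agent $i$ of this level, a stop $t$ with $|t|>C\lambda^j$ contributes at most $0$ to either inner maximum in \eqref{eq:saving}. A stop with $|t|\le C\lambda^{j-1}$ contributes at most $C\lambda^{j-1}$. Hence, by the choice of $\lambda$,
\[
g_i(S)\le v_i(t_j)+2C\lambda^{j-1}<v_i(t_j)+\varepsilon\lambda^j.
\]
Lemma~\ref{lem:core}, scaled by $\lambda^j$, now gives a terminal $t_j^*$ and two agents of level $j$ with $v_i(t_j^*)>g_i(S)$.

Let $M$ consist of these two agents from each chosen level. Let $T$ consist of $0$ and the $k$ points $t_j^*$. Then $|M|=2k$, $|T|=k+1$, and every member of $M$ strictly prefers $T$ to $S$. So $S$ is not in the $\beta$-core if
\[
\beta\le\frac{|M|}{|T|}\cdot\frac bn=\frac{2k}{k+1}\cdot\frac{2(m-k)+1}{3m}.
\]
For $m=k^2$, the right-hand side tends to $\frac43$ as $k$ grows. For $k=6$ and $m=44$, it equals $1$, and we have $n=132$ and $b=77$.
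\end{proof}

\section{Conclusion}

Exact proportional fairness can be unattainable even on a single road. The core can be empty for every $\alpha\in[0,1)$, and JR can be impossible for every $\alpha\in(\frac13,1)$. On the positive side, one placement, computed without knowing $\alpha$, lies in the $2$-core and provides JR up to a cost factor of $\frac97$.

Several questions remain. The best budget-independent factor for the core lies between $\frac43$ and $2$, and we do not know its value. The existence of JR solutions is open for $0<\alpha\le\frac13$. Finally, our JR construction, unlike the one for the core, uses a specific set of potential stops. It would be interesting to know whether JR can always be achieved when stops may be built anywhere.

\end{document}
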